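\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\KLU}{\operatorname{KL}_{\inf}^{\mathrm U}}
\newcommand{\KLL}{\operatorname{KL}_{\inf}^{\mathrm L}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\AL}{\mathbf{AL_1}}

\title{A Short Proof of Optimal $\delta$-Correct Best-Arm Selection\\ for Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of finding, with error probability at most $\delta$, the arm of largest mean among finitely many arms whose $(1+\epsilon)$-th moments obey a known bound. Agrawal, Juneja and Glynn showed that a batched plug-in algorithm attains the sample complexity lower bound as $\delta\to0$. Their proof establishes joint continuity of two KL projection functionals in the weak topology, and then uniqueness and continuity of the optimal sampling proportions. We give a short, self-contained proof for the same algorithm and threshold that uses none of these facts. They are replaced by one elementary inequality: perturbing the arms by $\zeta\le1/2$ in Kolmogorov distance lowers the objective of the lower bound problem by at most $6\zeta\log(e/\zeta)$. The sample complexity then follows from a pathwise bound and optional stopping. The argument covers every batch size and every instance with a unique best arm.
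\end{abstract}

\section{Introduction}

In the best-arm problem, an algorithm samples sequentially from $K$ unknown distributions, or \emph{arms}, and must stop and name the one with the largest mean. It is \emph{$\delta$-correct} if it names a wrong arm with probability at most $\delta$. Its \emph{sample complexity} is the expected number of samples it takes. The problem has a long history in \emph{statistics} \cite{chernoff,paulson}, \emph{simulation} \cite{glynn} and \emph{learning} \cite{evendar,gk}.

For single parameter exponential families, Garivier and Kaufmann \cite{gk} found the optimal sample complexity as $\delta\to0$. It is governed by a max-min problem, and it is attained by sampling according to the solution of that problem for the current estimates. Agrawal, Juneja and Glynn \cite{ajg} extended this result to the heavy-tailed class
\[
\cL=\bigl\{\eta\in\mathcal P(\R):\ \E_\eta|X|^{1+\epsilon}\le B\bigr\},
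\]
where $\mathcal P(\R)$ is the set of probability measures on $\R$ and $B,\epsilon>0$ are known. Their main theorem says that their algorithm $\AL$ is $\delta$-correct and asymptotically optimal. We refer throughout to the corrected arXiv version of their paper.

Most of their proof is spent on showing that the sampling proportions converge. They prove that $\cL$ is weakly compact and describe the optimizers of two KL projections. They deduce that the projections are strictly convex and jointly continuous, and that the optimal proportions are unique. Berge's theorem then makes those proportions a continuous function of the instance. The later analysis of tail-risk measures by Agrawal, Koolen and Juneja \cite{akj} does without uniqueness, but keeps weak compactness, joint continuity and Berge's theorem. Poiani, Bernasconi and Celli \cite{pbc}, following \cite{dkm}, avoid convergence of proportions by working with values of the max-min objective. Their argument relies on Lipschitz bounds for sub-Gaussian exponential families with bounded parameters. On $\cL$, the KL divergence is unbounded and discontinuous.

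\paragraph{Contributions.}
We give a short proof of the main theorem of \cite{ajg} (Theorem~\ref{thm:main} below). The {\bf main ingredient} is Proposition~\ref{prop:stable}, which gives the max-min objective an explicit modulus of continuity in the Kolmogorov distance. The modulus does not depend on $B$, $\epsilon$, $K$, the instance or the proportions. The reason is that the dual test functions are convex. Their sublevel sets are therefore intervals, and the Kolmogorov distance controls the probabilities of intervals. We have not found this inequality in the literature. The nearest statements we know are the qualitative continuity results of \cite{ajg,akj} and a lower-tail bound for the empirical projection at a fixed mean \cite{ajk}.

The second simplification is to bound the stopping time on every sample path and take a single expectation. As a result, the proof needs no weak topology, no Berge's theorem and no description of optimizers. It also needs neither uniqueness nor convergence of the proportions. We use no lemma of \cite{ajg}; the outside tools are the textbook facts in Appendix~\ref{app:bg}.

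Several ideas are borrowed. The dual form of the projection is due to Honda and Takemura \cite{ht} for bounded support and to \cite{ajg} for $\cL$. We reprove the half that we need, using a standard scaling device (see, e.g., \cite{sa}). The proof of $\delta$-correctness is the mixture argument of \cite{akj,ajg}, with the volume estimate for universal portfolios \cite{cover,bk} written out. Averaging proportions within a convex set comes from Degenne and Koolen \cite{dk}, and the use of objective values from \cite{dkm,pbc}. Bounding a mean stopping time by optional stopping goes back to Wald \cite{wald}; see \cite{arr} for a recent nonparametric use.

\paragraph{Roadmap.}
Section~\ref{sec:bg} fixes the setting. Section~\ref{sec:lb} states the properties of the max-min problem that we use. Section~\ref{sec:alg} recalls the algorithm and proves the theorem, and Section~\ref{sec:bdd} treats bounded support. The supporting results are proved in full in the appendices.

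\section{Background}\label{sec:bg}

Put $p=1+\epsilon$ and $b=B^{1/p}$. For $\eta\in\mathcal P(\R)$, write $m(\eta)$ for its mean, $F_\eta$ for its distribution function and $\eta^-$ for its image under $y\mapsto-y$. The class $\cL$ is convex and closed under this reflection. Its members have means in $[-b,b]$, and it contains the point mass $\delta_x$ for every $x\in[-b,b]$. The Kolmogorov distance is $d_K(\eta,\kappa)=\sup_y|F_\eta(y)-F_\kappa(y)|$. For vectors of distributions we take the maximum over coordinates.

For $\eta\in\mathcal P(\R)$ and a finite measure $\kappa$, let $\KL(\eta,\kappa)=\E_\eta\log(d\eta/d\kappa)$, with the value $+\infty$ unless $\eta\ll\kappa$. This is convex and non-increasing in $\kappa$, and $\KL(\eta,s\kappa)=\KL(\eta,\kappa)-\log s$ for $s>0$.

For $R>0$, let $\rho_R(\eta)=\E_\eta(|X|-R)^+$. Clipping $X$ to $[-R,R]$ changes its mean by at most $\rho_R(\eta)$, and the clipped mean is $R-\int_{-R}^RF_\eta(y)\,dy$. Also $(|y|-R)^+\le|y|^pR^{-\epsilon}$. Hence, for distributions with finite means,
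\begin{equation}\label{eq:means}
|m(\eta)-m(\kappa)|\le 2R\,d_K(\eta,\kappa)+\rho_R(\eta)+\rho_R(\kappa),
\qquad\text{and}\qquad \rho_R\le BR^{-\epsilon}\ \text{ on }\cL .
\end{equation}

Let $K\ge2$. The instance $\mu\in\cL^K$ has a unique best arm, which we label $1$. Each arm $a$ has its own i.i.d.\ sequence of samples with law $\mu_a$, and pulling the arm reveals the next term. Write $A_n$ for the $n$-th arm pulled and $X_n$ for the sample seen. After $n$ pulls, $N(n)$ is the vector of sample counts and $\hat\mu(n)$ is the vector of empirical distributions. An arm not yet sampled is assigned $\delta_0$. Martingales and stopping times refer to the filtration generated by the pairs $(A_n,X_n)$.

\section{The Lower Bound Problem}\label{sec:lb}

Let $\Sigma_K$ be the probability simplex in $\R^K$. For $\nu\in\cL^K$ with unique best arm $i$, let $\Alt(\nu)$ be the set of $\nu'\in\cL^K$ with $m(\nu'_i)<\max_jm(\nu'_j)$, and define
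\begin{equation}\label{eq:V}
V(\nu)=\sup_{t\in\Sigma_K}\ \inf_{\nu'\in\Alt(\nu)}\ \sum_{a=1}^Kt_a\KL(\nu_a,\nu'_a).
\end{equation}
Here and below, $0\cdot\infty=0$. Every $\delta$-correct algorithm has sample complexity at least $V(\mu)^{-1}\log\frac1{2.4\delta}$ \cite{gk,ajg}. This explains the constant in Theorem~\ref{thm:main}, but is not used in its proof.

\subsection{The Objective and its Elementary Properties}

The two KL projections are
\[
\KLU(\eta,x)=\inf_{\kappa\in\cL,\ m(\kappa)\ge x}\KL(\eta,\kappa),\qquad
\KLL(\eta,x)=\inf_{\kappa\in\cL,\ m(\kappa)\le x}\KL(\eta,\kappa).
\]
They are related by $\KLL(\eta,x)=\KLU(\eta^-,-x)$. For $\eta\in\mathcal P(\R)^K$ and $t\in[0,\infty)^K$, set
\begin{align}
\Phi_i(\eta,t)&=\min_{j\ne i}\ \inf_{-b\le x\le y\le b}\bigl\{t_i\KLL(\eta_i,x)+t_j\KLU(\eta_j,y)\bigr\}\label{eq:Phi}\\
&=\min_{j\ne i}\ \inf_{\kappa,\kappa'\in\cL,\ m(\kappa)\le m(\kappa')}\bigl\{t_i\KL(\eta_i,\kappa)+t_j\KL(\eta_j,\kappa')\bigr\}.\label{eq:Phi2}
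\end{align}
The function $\Phi_i(\eta,\cdot)$ is non-decreasing, concave and positively homogeneous, since it is an infimum of such functions.

\begin{lemma}\label{lem:basic}
Let $\nu\in\cL^K$ and $t\in\Sigma_K$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Phi_i(\nu,t)\le2\sqrt{t_it_j}$ for every $j\neq i$.
\item If $i$ is not the unique best arm of $\nu$, then $\Phi_i(\nu,t)=0$.
\item If $i$ is the unique best arm of $\nu$, then $\Phi_i(\nu,t)$ equals the inner infimum in \eqref{eq:V}, and $0<V(\nu)\le1$.
\end{enumerate}
\end{lemma}

Part (a) shows that nearly optimal proportions give every arm a share bounded away from zero. The lemma follows directly from \eqref{eq:means} and \eqref{eq:Phi2}; see Appendix~\ref{app:basic}.

\subsection{A Dual Bound}

For $|x|<b$ and $\lambda\in[0,\infty)^2$, define the convex function
\[
g_{x,\lambda}(y)=1+\lambda_1(x-y)+\lambda_2(|y|^p-B),
\]
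and let $\Lambda(x)$ be the set of $\lambda\in[0,\infty)^2$ for which $g_{x,\lambda}\ge0$ on $\R$. By construction,
\begin{equation}\label{eq:evalue}
\E_\kappa\, g_{x,\lambda}\le1\qquad\text{whenever }\kappa\in\cL\text{ and }m(\kappa)\ge x .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $|x|<b$. The set $\Lambda(x)$ is convex, compact and of positive area. For every $\eta\in\mathcal P(\R)$ with finite $p$-th moment, there is $\lambda\in\Lambda(x)$ such that
\[
\KLU(\eta,x)\le\E_\eta\log g_{x,\lambda}.
\]
\end{lemma}

The proof, in Appendix~\ref{app:dual}, takes a Lagrange multiplier and evaluates the Lagrangian at two explicit families of measures. It does not need a primal optimizer.

\subsection{Stability in the Kolmogorov Distance}

\begin{proposition}\label{prop:stable}
Let $0<\zeta\le1/2$ and $\omega(\zeta)=6\zeta\log(e/\zeta)$. If $\nu\in\cL^K$ and $\eta\in\mathcal P(\R)^K$ satisfy $d_K(\eta,\nu)\le\zeta$, then
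\[
\Phi_i(\eta,t)\ge\Phi_i(\nu,t)-\omega(\zeta)\qquad\text{for every arm $i$ and every }t\in\Sigma_K .
\]
\end{proposition}

The vector $\eta$ is arbitrary, which matters because empirical distributions can fall outside $\cL$. When $\eta\in\cL^K$ as well, the bound holds in both directions. The proof is in Appendix~\ref{app:stable}. It shrinks both $x$ and $y$ in \eqref{eq:Phi} by the factor $1-\zeta$. This preserves their order, and it gives enough slack in \eqref{eq:evalue} to bound the tail of the test function.

\section{The Algorithm and its Guarantees}\label{sec:alg}

We now recall the algorithm $\AL$ of \cite{ajg}. It samples in batches of size $m\ge1$. We call the positive multiples of $m$ \emph{batch ends}.

\subsection{The Sampling Rule}

Let the \emph{quota} $q(n)$ be $\lceil\sqrt n\rceil$. (The rounding is left implicit in \cite{ajg}; everything below also holds for $\lfloor\sqrt n\rfloor$.) The first batch is allocated round-robin. At a batch end $n$, the next batch is chosen as follows.

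\begin{enumerate}[itemsep=0pt]
\item For each arm $a$, choose $\nu_a\in\cL$ minimizing $d_K(\hat\mu_a(n),\nu_a)$. Then choose $t\in\Sigma_K$ solving the maximization \eqref{eq:V} for $\nu$. If $\nu$ has no unique best arm, $t$ is arbitrary.
\item Compute the shortfalls $s_a=(q(n+m)-N_a(n))^+$.
\item If $\sum_as_a\le m$, first make $s_a$ \emph{forced} pulls of each arm $a$. Then draw the arms for the rest of the batch independently from $t$.
\item Otherwise, make $\hat s_a$ forced pulls of each arm $a$, where $0\le\hat s_a\le s_a$ and $\sum_a\hat s_a=m$.
\end{enumerate}

In \cite{ajg}, $\hat s$ is chosen by load balancing; any choice will do here. We also allow the optimizations in step 1 to be solved only to within an additive error $1/n$. This includes the exact solutions used in \cite{ajg}, and it makes the rule well defined without any result on the existence of optimizers. All choices are measurable functions of the history. For the analysis, we let the sampling rule run forever.

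\begin{lemma}\label{lem:explore}
At every batch end $n$, every arm satisfies $N_a(n)\ge\sqrt n-K-2$, and at most $K(\sqrt n+1)$ pulls have been forced.
\end{lemma}

The proof is a counting argument; see Appendix~\ref{app:explore}.

\subsection{The Stopping Rule}

Define
\[
Z_j(n)=\Phi_j\bigl(\hat\mu(n),N(n)\bigr),\qquad \beta(n,\delta)=\log\frac{K-1}{\delta}+4\log(n+1)+2 .
\]
At a batch end $n$, let $j$ be an arm of largest empirical mean. The algorithm stops and names $j$ if $Z_j(n)\ge\beta(n,\delta)$. Let $\tau_\delta$ be the resulting stopping time.

This is the rule defined in \cite[Section 4.2]{ajg}. The sample complexity proof there works with $\max_jZ_j(n)$, which may cross the threshold earlier. The distinction matters for heavy tails, because one outlier can change the empirical leader while hardly moving $\hat\mu(n)$ in Kolmogorov distance. We analyze the rule as defined. The result then holds for the variant too: it stops no later, and our error bound controls all $Z_j$ with $j\neq1$ at all times.

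\subsection{Guarantees}

\begin{theorem}\label{thm:main}
Let $\mu\in\cL^K$ have a unique best arm. For every $\delta\in(0,1)$ and $m\ge1$, the algorithm $\AL$ names a wrong arm with probability at most $\delta$. For every $\theta\in(0,1/3)$ there is $C<\infty$, independent of $\delta$ and $m$, such that
\begin{equation}\label{eq:main}
\E_\mu\tau_\delta\le\frac{\log(1/\delta)}{(1-3\theta)V(\mu)}+Cm .
\end{equation}
In particular, if $m=o(\log(1/\delta))$, then
\[
\limsup_{\delta\to0}\frac{\E_\mu\tau_\delta}{\log(1/\delta)}\le\frac1{V(\mu)} .
\]
\end{theorem}

\subsubsection*{Proof of $\delta$-correctness in Theorem~\ref{thm:main}}

Fix $j\ne1$ and $x$ with $m(\mu_j)<x<m(\mu_1)$, so that $|x|<b$. For $\xi=(\lambda,\gamma)$ in $\Xi=\Lambda(x)\times\Lambda(-x)\subset\R^4$, let
\[
P_n(\xi)=\prod_{i\le n:\ A_i=1}g_{x,\lambda}(X_i)\ \prod_{i\le n:\ A_i=j}g_{-x,\gamma}(-X_i).
\]
By \eqref{eq:evalue}, applied to $\mu_1$ and $\mu_j^-$, this is a non-negative supermartingale starting at $1$. So is its average $\bar P_n$ under the uniform distribution on $\Xi$.

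By Lemma~\ref{lem:dual}, on each sample path and for each $n$ there is $\xi^*\in\Xi$ with
\[
Z_j(n)\le N_j(n)\KLL(\hat\mu_j(n),x)+N_1(n)\KLU(\hat\mu_1(n),x)\le\log P_n(\xi^*).
\]
The set $(n\xi^*+\Xi)/(n+1)$ lies in $\Xi$ and has a fraction $(n+1)^{-4}$ of its volume. Each factor of $P_n$ is affine and non-negative on $\Xi$, so on this set it is at least $n/(n+1)$ times its value at $\xi^*$. There are at most $n$ factors, and $(n/(n+1))^n\ge1/e$. Therefore
\[
\bar P_n\ge\exp\bigl(Z_j(n)-4\log(n+1)-1\bigr).
\]
Thus $Z_j(n)\ge\beta(n,\delta)$ implies $\bar P_n\ge(K-1)/\delta$. By Ville's inequality, the probability that this ever happens is at most $\delta/(K-1)$. A union bound over $j\ne1$ completes the proof. \qed

\subsubsection*{Proof of Sample Complexity in Theorem~\ref{thm:main}}

\paragraph{Notation.}
Write $V=V(\mu)\in(0,1]$, $c=V^2/16$ and $\Delta=m(\mu_1)-\max_{j\ne1}m(\mu_j)$. Choose first $R$ and then $\zeta\in(0,1/2]$ so that, with $\omega=\omega(\zeta)$,
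\[
BR^{-\epsilon}\le\theta c\Delta/8,\qquad 2R\zeta\le\Delta/8,\qquad 4\omega\le\theta V .
\]
The set of nearly optimal proportions
\[
\cW=\{t\in\Sigma_K:\ \Phi_1(\mu,t)\ge V-3\omega\}
\]
is convex. Since $V-3\omega\ge V/2$, Lemma~\ref{lem:basic}(a) shows that every coordinate of every $t\in\cW$ is at least $c$.

\paragraph{Step 1: the proportions eventually lie in $\cW$.}
Let $\sigma$ be the least integer $\ge3/\zeta$ such that, for all arms $a$ and all $s\ge\sigma$, the empirical distribution of the first $s$ samples of arm $a$ is within $\zeta/3$ of $\mu_a$ in $d_K$. By the DKW inequality and a union bound, $\sigma$ has an exponential tail. Hence $n_0=(\sigma+K+2)^2$ has a finite mean, which does not depend on $\delta$ or $m$.

Let $n\ge n_0$ be a batch end. Then $1/n\le\zeta/3$, and Lemma~\ref{lem:explore} gives $d_K(\hat\mu(n),\mu)\le\zeta/3$. Since $\mu$ is a candidate in the projection step, the projection $\nu$ is within $2\zeta/3$ of $\hat\mu(n)$, and so within $\zeta$ of $\mu$. Proposition~\ref{prop:stable} gives
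\[
|\Phi_1(\nu,\cdot)-\Phi_1(\mu,\cdot)|\le\omega\quad\text{on }\Sigma_K .
\]
In particular $\sup_{\Sigma_K}\Phi_1(\nu,\cdot)\ge V-\omega>0$. By Lemma~\ref{lem:basic}(b,c), arm $1$ is the unique best arm of $\nu$, and the chosen $t$ maximizes $\Phi_1(\nu,\cdot)$ to within $1/n\le\omega$. It follows that $\Phi_1(\mu,t)\ge V-3\omega$, that is, $t\in\cW$.

\paragraph{Step 2: a pathwise bound.}
Call pull $i$ \emph{good} if its arm is drawn at random from a vector $t(i)\in\cW$. Whether a pull is good is known before it is made. Let $G_n$ be the number of good pulls among the first $n$. By Step 1, any other pull is forced or lies in a batch that starts before $n_0$. So at batch ends
\begin{equation}\label{eq:count}
n\le G_n+K(\sqrt n+1)+n_0+m .
\end{equation}
With $e_a$ the $a$-th unit vector, define
\[
D_n=\sum_{\text{good }i\le n}\bigl(e_{A_i}-t(i)\bigr),\qquad
H_n=G_n-\frac{\|D_n\|_\infty}{c},\qquad
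S_n=\sum_{i\le n}(|X_i|-R)^+ .
\]

Consider a batch end $n\ge n_0$ with $H_n>0$. Let $\bar t$ be the average of $t(i)$ over the good pulls $i\le n$. By convexity $\bar t\in\cW$, so its coordinates are at least $c$. Hence, coordinatewise,
\[
N(n)\ge G_n\bar t+D_n\ge H_n\bar t .
\]
This has two consequences. First, monotonicity, homogeneity and Proposition~\ref{prop:stable} give
\[
Z_1(n)\ge H_n\Phi_1(\hat\mu(n),\bar t)\ge H_n\bigl(\Phi_1(\mu,\bar t)-\omega\bigr)\ge(1-\theta)VH_n .
\]
Second, $\rho_R(\hat\mu_a(n))\le S_n/N_a(n)\le S_n/(cH_n)$, so \eqref{eq:means} gives
\[
|m(\hat\mu_a(n))-m(\mu_a)|\le\frac\Delta4+\frac{S_n}{cH_n}\qquad\text{for every arm }a .
\]
Thus arm $1$ is the unique empirical leader if $H_n>4S_n/(c\Delta)$. If also $(1-\theta)VH_n\ge\beta(n,\delta)$, the stopping condition holds. So when $n<\tau_\delta$, one of these two inequalities fails. Combining this with \eqref{eq:count} yields
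\begin{equation}\label{eq:path}
n\le\frac{\beta(n,\delta)}{(1-\theta)V}+\frac{4S_n}{c\Delta}+\frac{\|D_n\|_\infty}{c}+K(\sqrt n+1)+n_0+m .
\end{equation}
This bound is trivial if $n<n_0$, and it follows from \eqref{eq:count} alone if $H_n\le0$. It therefore holds for every multiple $n$ of $m$ with $0\le n<\tau_\delta$.

\paragraph{Step 3: taking expectations.}
Fix an integer $k\ge1$, and let $T=\min\{\tau_\delta,km\}$ and $u=\E_\mu T$. By \eqref{eq:means}, $S_n-nBR^{-\epsilon}$ is a supermartingale. So is $\|D_n\|_2^2-n$, because the increment of $D$ at a good pull has conditional mean zero and conditional mean square $1-\|t(i)\|_2^2\le1$. Optional stopping and the Cauchy--Schwarz inequality give
\[
\frac{4\,\E_\mu S_T}{c\Delta}\le\theta u,\qquad \E_\mu\|D_T\|_\infty\le\sqrt u .
\]
Apply \eqref{eq:path} at $n=T-m$, using $S_n\le S_T$ and $\|D_n\|_\infty\le\|D_T\|_\infty+m$. Both $\beta(\cdot,\delta)$ and the square root are increasing and concave, so Jensen's inequality gives
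\[
(1-\theta)u\le\frac{\beta(u,\delta)}{(1-\theta)V}+\Bigl(K+\frac1c\Bigr)\sqrt u+\Bigl(2+\frac1c\Bigr)m+K+\E_\mu n_0 .
\]
The terms in $\log(u+1)$ and $\sqrt u$ sum to at most $\theta u$ plus a constant. Hence
\[
(1-2\theta)u\le\frac{\log(1/\delta)}{(1-\theta)V}+C'm ,
\]
where $C'$ does not depend on $\delta$, $m$ or $k$. Letting $k\to\infty$ and using $(1-\theta)(1-2\theta)\ge1-3\theta$ proves \eqref{eq:main}. For the last claim, divide by $\log(1/\delta)$, let $\delta\to0$, and then let $\theta\to0$. \qed

\section{Discussion on Bounded-Support Distributions}\label{sec:bdd}

The same proof gives the companion theorem of \cite{ajg} for arms supported in $[0,1]$. Map the support affinely onto $[-1,1]$, replace $\cL$ by the set of all distributions on that interval, and put $b=1$. In Lemma~\ref{lem:dual}, use measures on $[-1,1]$ and drop the moment constraint. Then $g_{x,\lambda}(y)=1+\lambda(x-y)$, which is non-negative on $[-1,1]$ for $\lambda\in\Lambda(x)=[0,1/(1-x)]$. The set $\Xi$ is now two-dimensional, so $2\log(n+1)$ can replace $4\log(n+1)$ in the threshold. With $R=1$, the terms $\rho_R$ and $S_n$ vanish, and the conditions on $BR^{-\epsilon}$ are not needed.

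\section{Conclusions}

The optimality of $\AL$ follows from the stability of the max-min objective in the Kolmogorov distance, its concavity in the proportions, and optional stopping. The finer results of \cite{ajg} on the form of the optimizers remain useful for computing the algorithm's statistics. We have not reproved them, since its guarantees do not depend on them. We have also made no attempt to optimize the constant $C$ in \eqref{eq:main}.

\begin{thebibliography}{99}\small

\bibitem{ajg} S.~Agrawal, S.~Juneja and P.~Glynn. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. \emph{ALT}, PMLR 117:61--110, 2020. Corrected version: arXiv:1908.09094.

\bibitem{ajk} S.~Agrawal, S.~Juneja and W.~M. Koolen. Regret minimization in heavy-tailed bandits. \emph{COLT}, 2021. arXiv:2102.03734.

\bibitem{akj} S.~Agrawal, W.~M. Koolen and S.~Juneja. Optimal best-arm identification methods for tail-risk measures. \emph{NeurIPS}, 2021. arXiv:2008.07606.

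\bibitem{arr} S.~Agrawal, A.~Ram and A.~Ramdas. On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952, version of December 2026.

\bibitem{bk} A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem{chernoff} H.~Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.}, 30:755--770, 1959.

\bibitem{cover} T.~M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1:1--29, 1991.

\bibitem{dk} R.~Degenne and W.~M. Koolen. Pure exploration with multiple correct answers. \emph{NeurIPS}, 2019. arXiv:1902.03475.

\bibitem{dkm} R.~Degenne, W.~M. Koolen and P.~M\'enard. Non-asymptotic pure exploration by solving games. \emph{NeurIPS}, 2019. arXiv:1906.10431.

\bibitem{evendar} E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7:1079--1105, 2006.

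\bibitem{gk} A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, pages 998--1027, 2016.

\bibitem{glynn} P.~Glynn and S.~Juneja. A large deviations perspective on ordinal optimization. \emph{Winter Simulation Conference}, 2004.

\bibitem{ht} J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}, 2010.

\bibitem{luenberger} D.~G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.

\bibitem{paulson} E.~Paulson. A sequential procedure for selecting the population with the largest mean from $k$ normal populations. \emph{Ann. Math. Statist.}, 35:174--180, 1964.

\bibitem{pbc} R.~Poiani, M.~Bernasconi and A.~Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.

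\bibitem{sa} S.~Shekhar and S.~Agrawal. Dual representation of minimum divergence under integral constraints. arXiv:2603.21027, 2026.

\bibitem{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{wald} A.~Wald. On cumulative sums of random variables. \emph{Ann. Math. Statist.}, 15:283--296, 1944.

\end{thebibliography}

\appendix

\section{Standard Results Used}\label{app:bg}

\paragraph{Lagrange multipliers} \cite[Section 8.3, Theorem 1]{luenberger}.
Let $f,f_1,f_2$ be real-valued convex functions on a convex subset $\Omega$ of a vector space, and let $v\in\R$. Suppose that $f_1<0$ and $f_2<0$ at some point of $\Omega$, and that $f\ge v$ wherever $f_1\le0$ and $f_2\le0$. Then there are $\lambda_1,\lambda_2\ge0$ with $f+\lambda_1f_1+\lambda_2f_2\ge v$ on $\Omega$. This is the separating hyperplane theorem in $\R^3$, and it needs no topology on $\Omega$.

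\paragraph{Two inequalities for KL.}
Let $\eta,\kappa\in\mathcal P(\R)$. Pinsker's inequality implies $\KL(\eta,\kappa)\ge2d_K(\eta,\kappa)^2$. For measurable $h$ bounded below by a positive constant, Jensen's inequality gives
\begin{equation}\label{eq:dv}
\E_\eta\log h\le\KL(\eta,\kappa)+\log\E_\kappa h .
\end{equation}

\paragraph{The DKW inequality} \cite{massart}.
If $\hat\eta_s$ is the empirical distribution of $s$ independent samples from $\eta\in\mathcal P(\R)$, then $\PP(d_K(\hat\eta_s,\eta)>z)\le2e^{-2sz^2}$ for all $z>0$.

\paragraph{Supermartingales.}
If $Y_n$ is a supermartingale and $T$ is a bounded stopping time, then $\E Y_T\le\E Y_0$ (optional stopping). If $Y_n\ge0$ and $Y_0=1$, then $\PP(\exists n:Y_n\ge z)\le1/z$ for all $z>0$ (Ville's inequality \cite{ville}).

\section{Proofs from Section~\ref{sec:lb}}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(a) If $t_it_j=0$, taking $\kappa=\kappa'$ to be one of $\nu_i,\nu_j$ in \eqref{eq:Phi2} gives the value $0$. Otherwise take $\kappa=\kappa'=(t_i\nu_i+t_j\nu_j)/(t_i+t_j)$. Since $\log(1+z)\le\sqrt z$ for $z\ge0$,
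\[
\Phi_i(\nu,t)\le t_i\log(1+t_j/t_i)+t_j\log(1+t_i/t_j)\le2\sqrt{t_it_j}.
\]

(b) Choose $j\ne i$ with $m(\nu_i)\le m(\nu_j)$, and take $(\kappa,\kappa')=(\nu_i,\nu_j)$.

(c) Each $\nu'\in\Alt(\nu)$ has $m(\nu'_i)<m(\nu'_j)$ for some $j$. Dropping the terms other than $i$ and $j$ shows that the infimum in \eqref{eq:V} is at least $\Phi_i(\nu,t)$. Conversely, take $j,\kappa,\kappa'$ as in \eqref{eq:Phi2} and $s\in(0,1)$. Replace $\nu_i$ by $(1-s)\kappa+s\delta_{-b}$ and $\nu_j$ by $(1-s)\kappa'+s\delta_b$. The resulting instance lies in $\Alt(\nu)$, and its cost in \eqref{eq:V} is at most
\[
t_i\KL(\nu_i,\kappa)+t_j\KL(\nu_j,\kappa')-\log(1-s).
\]
Letting $s\to0$ proves equality. Part (a) now gives $V(\nu)\le1$.

Let $\Delta>0$ be the gap between the two largest means of $\nu$, and choose $R$ with $BR^{-\epsilon}\le\Delta/8$. In \eqref{eq:Phi2}, one of $|m(\nu_i)-m(\kappa)|$ and $|m(\nu_j)-m(\kappa')|$ is at least $\Delta/2$. By \eqref{eq:means}, the corresponding Kolmogorov distance is at least $\Delta/(8R)$. Taking $t$ uniform and applying Pinsker's inequality gives $V(\nu)\ge\frac2K\bigl(\frac{\Delta}{8R}\bigr)^2>0$. \qed

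\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

The set $\Lambda(x)$ is an intersection of closed half-planes. The conditions $g_{x,\lambda}(b)\ge0$ and $g_{x,\lambda}(x)\ge0$ bound $\lambda_1$ and $\lambda_2$, respectively. If $\lambda_2>0$, then $g_{x,\lambda}$ is bounded below, so small positive multiples of $\lambda$ lie in $\Lambda(x)$. Hence $\Lambda(x)$ contains a non-degenerate triangle.

Let $v=\KLU(\eta,x)$. Let $\Omega$ be the convex set of finite measures $\kappa$ with finite $p$-th moment and $\KL(\eta,\kappa)<\infty$. On $\Omega$, consider the convex functions
\[
f(\kappa)=\KL(\eta,\kappa)+\kappa(\R)-1,\quad
f_1(\kappa)=\int(x-y)\,d\kappa(y),\quad
f_2(\kappa)=\int(|y|^p-B)\,d\kappa(y).
\]
If $f_1(\kappa)\le0$, $f_2(\kappa)\le0$ and $w=\kappa(\R)$, then $\kappa/w$ lies in $\cL$ and has mean at least $x$. Thus
\[
f(\kappa)=\KL(\eta,\kappa/w)+(w-1-\log w)\ge v .
\]
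Both constraints hold strictly at $\eta+r\delta_z$ when $x<z<b$ and $r$ is large. So $v<\infty$, and there is a multiplier $\lambda\in[0,\infty)^2$. With $g=g_{x,\lambda}$, the inequality $f+\lambda_1f_1+\lambda_2f_2\ge v$ reads
\[
\KL(\eta,\kappa)+\int g\,d\kappa-1\ge v\qquad\text{for all }\kappa\in\Omega .
\]
First take $\kappa=\eta+r\delta_y$, for which $\KL(\eta,\kappa)\le0$. Letting $r\to\infty$ shows that $g(y)\ge0$ for every $y$, so $\lambda\in\Lambda(x)$. Next take $d\kappa=d\eta/(g+s)$ with $s>0$. Here $\kappa\le\eta/s$ and $\KL(\eta,\kappa)=\E_\eta\log(g+s)<\infty$, so $\kappa\in\Omega$. Since $\int g\,d\kappa\le1$, we get $\E_\eta\log(g+s)\ge v$. Monotone convergence as $s\downarrow0$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

It suffices to show, for single distributions $\nu\in\cL$ and $\eta\in\mathcal P(\R)$ with $d_K(\eta,\nu)\le\zeta$, that
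\begin{equation}\label{eq:onearm}
\KLU\bigl(\nu,(1-\zeta)x\bigr)\le\KLU(\eta,x)+\omega(\zeta)\qquad\text{for all }x\in[-b,b].
\end{equation}
Indeed, reflection gives the same bound for $\KLL$. Multiplication by $1-\zeta$ preserves the constraint $-b\le x\le y\le b$ in \eqref{eq:Phi}, and $t_i+t_j\le1$.

Let $g\ge0$ be the function that Lemma~\ref{lem:dual} provides for $\nu$ and $(1-\zeta)x$. Take any $\kappa\in\cL$ with $m(\kappa)\ge x$. The mixture $(1-\zeta)\kappa+\frac\zeta2(\nu+\nu^-)$ lies in $\cL$ and has mean at least $(1-\zeta)x$. By \eqref{eq:evalue} and $g\ge0$,
\begin{equation}\label{eq:twobounds}
\E_\kappa g\le\frac1{1-\zeta},\qquad\E_\nu g\le\frac2\zeta .
\end{equation}
As $g$ is convex, each set $\{g\le u\}$ is an interval, so its probabilities under $\nu$ and $\eta$ differ by at most $2\zeta$. Together with Markov's inequality under $\nu$, this gives
\[
\nu(g>u)\le\eta(g>u)+\min\Bigl\{2\zeta,\frac2{\zeta u}\Bigr\}\qquad\text{for all }u>0 .
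\]
Put $h=\max\{g,\zeta\}$, so that $\log h=\log\zeta+\int_\zeta^\infty\mathbf 1\{g>u\}\,du/u$. Integrating the last display gives
\[
\E_\nu\log h\le\E_\eta\log h+\int_\zeta^{\zeta^{-2}}\frac{2\zeta}u\,du+\int_{\zeta^{-2}}^\infty\frac{2}{\zeta u^2}\,du
=\E_\eta\log h+6\zeta\log\frac1\zeta+2\zeta .
\]
By \eqref{eq:twobounds} and $\zeta\le1/2$, we have $\E_\kappa h\le\frac1{1-\zeta}+\zeta\le1+3\zeta$. So \eqref{eq:dv} gives $\E_\eta\log h\le\KL(\eta,\kappa)+3\zeta$. Altogether,
\[
\KLU\bigl(\nu,(1-\zeta)x\bigr)\le\E_\nu\log g\le\E_\nu\log h\le\KL(\eta,\kappa)+6\zeta\log\frac1\zeta+5\zeta .
\]
Taking the infimum over $\kappa$ proves \eqref{eq:onearm}. \qed

\section{Proof of Lemma~\ref{lem:explore}}\label{app:explore}

A forced pull goes to an arm whose count is below the quota for the end of that batch. So each arm has received at most $q(n)\le\sqrt n+1$ forced pulls by time $n$.

Let $n'\le n$ be the last multiple of $m$, possibly $0$, at which every arm had at least $q(n')$ samples. Each batch between $n'$ and $n$ ends with some arm below quota. In such a batch, every pull goes to an arm below the quota for the end of that batch. For the round-robin batch, this holds because the counts differ by at most one. For any other batch, it holds because step 4 of the sampling rule must have been used. Each arm therefore receives at most $q(n)-q(n')$ pulls between $n'$ and $n$. With $r=\sqrt n-\sqrt{n'}$,
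\[
r^2\le n-n'\le K\bigl(q(n)-q(n')\bigr)\le K(r+1).
\]
Hence $r\le K+1$, and $N_a(n)\ge q(n')\ge\sqrt{n'}-1\ge\sqrt n-K-2$. \qed

\end{document}
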